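\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Remark}{Remark}
\newtheorem{Definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathsf{V}}
\newcommand{\eps}{\epsilon}

\begin{document}

\title{On the Price of Reliability in Correlation-Preserving Coding over the Binary Symmetric Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Bernoulli source is sent losslessly over a binary symmetric channel, with one channel use per symbol. A second terminal guesses the codeword from a copy of the source in which a fraction $\eps$ of the symbols is altered. Shirani and Pradhan showed that single-letter random codes keep the fraction of wrong guesses away from zero as $\eps\to0$. We find the smallest such fraction over all codes. If the decoder has error exponent $E$, the fraction is at least $\frac12(1-\sqrt{1-2E/B})$, where $B$ is the Bhattacharyya distance of the channel. For $E$ below Gallager's exponent, this is the exact limit as $\eps\to0$. If the error probability only has to vanish, the smallest fraction is $(1+o(1))\eps\ln(1/\eps)/B$, uniformly as the source entropy approaches capacity from below. We apply both results to the interference channel of Shirani and Pradhan. Under a positive exponent below Gallager's, the optimal performance is itself discontinuous at $\eps=0$, and we compute the jump. Without an exponent, and with their source alphabets, no rate at all is lost once $\eps$ is small enough.
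\end{abstract}

\section{Introduction}

Shannon's codes \cite{Shannon} protect a message by sending similar inputs to dissimilar codewords. In a network this has a cost. A terminal which knows almost all of another terminal's source may know almost nothing about the individual symbols of its codeword, and then it cannot cooperate. G\'acs and K\"orner \cite{GK} and Witsenhausen \cite{Wit} showed that nearly identical sources behave very differently from identical ones. Dueck \cite{Dueck}, and later Wagner, Kelly and Altu\u{g} \cite{WKA}, used this difference to prove that standard coding schemes are sub-optimal.

Shirani and Pradhan \cite{SP,SPlong} explained the phenomenon through the dependency spectrum of an encoder \cite{SPcor}. They proved that single-letter random codes put their variance on one input symbol or on asymptotically many. The correlation between the outputs of two such encoders therefore jumps when the probability $\eps$ that the sources differ moves away from zero. They also gave an interference channel in which the second transmitter has to guess the codeword of the first. On that channel, single-letter codes lose a constant amount of rate. A scheme with a short inner code gives up some rate at both receivers, but its loss vanishes with $\eps$. Padakandla \cite{Pad} developed general inner bounds from short inner codes, and Heidari, Shirani and Pradhan \cite{HSP} studied a related problem with feedback. To our knowledge, it has remained open how much correlation an arbitrary reliable code can preserve, and the example has had no matching converse.

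Two other lines of work ask for encoders which respond mildly to changes of the input. Update-efficient codes \cite{MCW} limit the effect of changing one message symbol. The lower bounds there grow logarithmically with the blocklength. They cannot be added over $\eps n$ changes, because the effects may overlap. Stable source codes \cite{WG} satisfy a worst-case requirement, and involve no channel noise.

In this paper we answer the question for small $\eps$, in the binary setting of \cite{SP}. The answer depends on how fast the error probability must vanish. With error exponent $E$, \emph{every} code is discontinuous, and we find the smallest jump for each $E$ below Gallager's exponent (Theorem \ref{th:exp}). With no exponent, the best guess is wrong on a fraction $(1+o(1))\eps\ln(1/\eps)/B$ of the symbols, and attaining this requires no back-off from capacity (Theorem \ref{th:van}). For the interference channel we obtain the exact jump in the first case and the exact leading term of the loss in the second (Theorem \ref{th:ic}). For the example as posed in \cite{SP}, this determines the transmissible region, up to its boundary, for all sufficiently small $\eps$ (Corollary \ref{cor}).

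Several of our tools are classical. The converse under an exponent is the Plotkin--Johnson averaging argument. Two-codeword bounds are used for a similar purpose in \cite{MCW}. Smoothing and then rounding a noise-stable function appears in surface-area testing \cite{KNOW,Neeman}. Combining a sparse code with a small clean-up code is the principle of Raptor codes \cite{Raptor}, and a clean-up stage also occurs in \cite{SP}. The step which removes the back-off from capacity is Lemma \ref{lem:pad}. It makes a nearly uniform channel output asymptotically uniform by adding just two source bits to each code bit.

Section \ref{sec:not} fixes the notation, and Section \ref{sec:spec} relates guessing to the dependency spectrum. Section \ref{sec:main} states the limits on correlation preservation. Section \ref{sec:ic} treats the interference channel, and Section \ref{sec:con} lists what remains open. The longer proofs are in the Appendix.

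\section{Notation}\label{sec:not}

Logarithms are natural, $h$ is the binary entropy function, $\oplus$ is addition modulo two, and $|a|$ is the Hamming weight of a binary word $a$. The memoryless binary sources $(X,Y)$ have joint distribution $P$. We put
\[
\alpha=\Pr(X=1),\qquad S=X\oplus Y,\qquad \eps=\Pr(S=1),\qquad L=\ln(1/\eps).
\]
We assume that $X$ is not constant. Complementing both sources if necessary, we take $0<\alpha\le\frac12$. No symmetry of $P$ is assumed. The channel is binary symmetric, with a fixed crossover probability $\delta\in(0,\frac12)$ and transition law $W$. Its capacity and Bhattacharyya distance are
\[
C=\ln2-h(\delta),\qquad B=-\ln\big(2\sqrt{\delta(1-\delta)}\big).
\]
For a random word $U\in\{0,1\}^m$, the \emph{deficiency} is $\Delta(U)=m\ln2-H(U)$. If $U$ is the channel output of a deterministic encoder with input $X^k$, then
\begin{equation}\label{eq:def}
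H(X^k|U)=kh(\alpha)-mC+\Delta(U).
\end{equation}
The symbol $o(1)$ refers to $\eps\to0$. The symbols $o(n)$ and $o(k)$, and the phrase ``with high probability'' (w.h.p.), refer to growing length with all other parameters fixed. The length always tends to infinity first.

An $m\times k$ binary matrix $G$ is called \emph{$K$-sparse random} if its entries are independent Bernoulli$(K/k)$ variables, where $k\ge2K$. If $|a|\ge tk$, the entries of $Ga$ are independent Bernoulli$(\tau)$ variables with $0\le1-2\tau\le e^{-2Kt}$. Hence, for every word $v$,
\begin{equation}\label{eq:sparse}
\Pr(Ga=v)\le2^{-m}\exp(me^{-2Kt}).
\end{equation}

\section{Guessing and the Dependency Spectrum}\label{sec:spec}

\begin{Definition}
A binary block-code (BBC) is a map $f:\{0,1\}^n\to\{0,1\}^n$ applied to $X^n$. A guess is a map $g:\{0,1\}^n\to\{0,1\}^n$ applied to $Y^n$. Their \emph{mismatch word} is $\Gamma=f(X^n)\oplus g(Y^n)$, and their \emph{mismatch} is $\E|\Gamma|/n$.
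\end{Definition}

Let $\tilde f_j=(-1)^{f_j}$ and $\chi(x)=(x-\alpha)/\sqrt{\alpha(1-\alpha)}$. Expand $\tilde f_j=\sum_{A\subseteq[n]}\hat f_j(A)\prod_{i\in A}\chi(x_i)$, and set
\[
\mathbf P_\ell=\frac1n\sum_{j=1}^n\sum_{|A|=\ell}\hat f_j(A)^2,\qquad
\V(f)=\frac1n\sum_{j=1}^n\E\operatorname{Var}\big(\tilde f_j(X^n)\,\big|\,Y^n\big).
\]
For $\ell\ge1$, the numbers $\mathbf P_\ell$ are the dependency spectrum of \cite{SPcor}, rescaled and grouped by length. We have $\sum_{\ell\ge0}\mathbf P_\ell=1$. Write $\rho^2=\E\big(\E[\chi(X)|Y]^2\big)$.

\begin{Lemma}\label{lem:spec}
We have $\V(f)=\sum_{\ell\ge1}\mathbf P_\ell(1-\rho^{2\ell})$. Every guess has mismatch at least $\frac12\big(1-\sqrt{1-\V(f)}\big)\ge\V(f)/4$.
\end{Lemma}
\begin{IEEEproof}
The functions $\prod_{i\in A}\E[\chi(X_i)|Y_i]$ are orthogonal and have squared norms $\rho^{2|A|}$. This gives the formula. Put $\theta_j=\E[\tilde f_j|Y^n]$. Then $\Pr(f_j\ne g_j)\ge\frac12(1-\E|\theta_j|)$ and $\frac1n\sum_j\E\theta_j^2=1-\V(f)$. The Cauchy--Schwarz inequality gives the bound.
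\end{IEEEproof}

The \emph{overlap} of two distributions $Q,Q'$ is $\sum_y\min\{Q(y),Q'(y)\}$.

\begin{Lemma}\label{lem:two}
The channel outputs of two words at distance $w$ have overlap at least $\sqrt\delta\,e^{-Bw}/(w+1)$.
\end{Lemma}
\begin{IEEEproof}
Only the $w$ differing positions matter. At least $2^w/(w+1)$ patterns on these positions are at distance $\lfloor w/2\rfloor$ from the first word. Each has probability at least $\sqrt\delta\,(\delta(1-\delta))^{w/2}$ under either word.
\end{IEEEproof}

\section{Correlation Preservation in Reliable BBCs}\label{sec:main}

The bounds in \cite{SP} concern ensembles which satisfy three structural conditions. Here the only condition is that the code can be decoded.

\begin{Definition}
A sequence of BBCs, one for each $n$, is \emph{reliable} if $X^n$ can be recovered from the channel output with block error probability $P_e\to0$. It has \emph{exponent} $E>0$ if $\liminf_n-\frac1n\ln P_e\ge E$. Let $\eta^*(P)$ be the infimum of $\limsup_n\E|\Gamma|/n$ over reliable sequences and guesses. Let $\eta^*(P,E)$ be the same infimum over sequences with exponent $E$.
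\end{Definition}

Gallager's source-channel exponent \cite[Problem 5.16]{Gal} is
\[
E_G=\max_{0\le s\le1}\big[s\ln2-\Psi_s(\delta)-\Psi_s(\alpha)\big],\qquad
\Psi_s(x)=(1+s)\ln\Big(x^{\frac1{1+s}}+(1-x)^{\frac1{1+s}}\Big).
\]
It is positive exactly when $h(\alpha)<C$, and $E_G\le-\ln\frac{1+e^{-B}}2<B/2$. For $0\le E\le B/2$, define
\[
J(E)=\tfrac12\Big(1-\sqrt{1-2E/B}\Big),\qquad\text{so that}\qquad 2J(E)\big(1-J(E)\big)=E/B.
\]

\begin{Theorem}\label{th:exp}
1) Let $0<\eps<1$. Every sequence of BBCs with exponent $E$ satisfies $\liminf_n\V(f)\ge2E/B$. In particular $E\le B/2$, and $\eta^*(P,E)\ge J(E)$.

2) Fix $\alpha$ and $0<E<E_G$. Then $\eta^*(P,E)\to J(E)$ as $\eps\downarrow0$.
\end{Theorem}
\begin{IEEEproof}
Draw $X^n$ and $\bar X^n$ independently from the conditional distribution given $Y^n$. Let $w$ be the distance between their codewords, so that $\E w=n\V(f)/2$. Since $X$ is not a function of $Y$, we have $\pi_n=\Pr(X^n\ne\bar X^n)\to1$. The conditional error probabilities of two distinct source words add up to at least the overlap of their channel outputs. Lemma \ref{lem:two} and Jensen's inequality give
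\[
2P_e\ge\frac{\sqrt\delta}{n+1}\,\E\big[e^{-Bw}\,;\,X^n\ne\bar X^n\big]
\ge\frac{\pi_n\sqrt\delta}{n+1}\exp\Big(-\frac{nB\V(f)}{2\pi_n}\Big).
\]
With Lemma \ref{lem:spec}, this proves part 1. Part 2 is proved in Appendix \ref{app:exp}.
\end{IEEEproof}

\begin{Remark}
When the maximizing $s$ is less than one, no code has an exponent above $E_G$ \cite{Csi,ZAC}. This is the case when $h(\alpha)$ is close to $C$, which is the regime of \cite{SP}. There, part 2 covers every exponent below the optimal one.
\end{Remark}

\begin{Remark}
The spectrum does not depend on $Y$. Letting $\eps\to0$ in part 1 therefore shows that $\liminf_n\sum_{\ell>\ell_0}\mathbf P_\ell\ge2E/B$ for every fixed $\ell_0$. This is a counterpart of \cite[Theorem 2]{SP} which holds for all codes with exponent $E$.
\end{Remark}

The jump $J(E)$ vanishes with $E$. The next theorem describes what is left when no exponent is required.

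\begin{Theorem}\label{th:van}
Fix $\alpha_0>0$. The following hold as $\eps\downarrow0$, uniformly over all $P$ with $\alpha\ge\alpha_0$ and $h(\alpha)<C$.

1) Every reliable sequence of BBCs satisfies $\liminf_n\V(f)\ge(4-o(1))\,\eps L/B$.

2) $\eta^*(P)=(1+o(1))\,\eps L/B$.
\end{Theorem}
\begin{IEEEproof}
Part 1 is proved in Appendix \ref{app:conv}. By Lemma \ref{lem:spec}, it gives the lower bound in part 2. The matching code is built in Appendix \ref{app:code}.
\end{IEEEproof}

Because of the uniformity, the gap $C-h(\alpha)$ may tend to zero while $\eps$ stays fixed. By \eqref{eq:def}, the capacity which an inner code wastes is the deficiency of its output. The next lemma removes a small deficiency at a cost of $O(\eps)$ in mismatch. We call the map $\Pi$ a \emph{pad}. It is a function of the source, so the entropy which it adds to the output is useful information.

\begin{Lemma}\label{lem:pad}
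Let $\alpha\ge\alpha_0$, $\eps\le\alpha_0/2$ and $\Lambda\ge1$. Let $U\in\{0,1\}^m$ be a random word, and let $\mathcal A$ be an event with $\Pr(U=v,\mathcal A)\le2^{-m}e^\Lambda$ for all $v$. Put $\ell=\lceil32\Lambda/\alpha_0\rceil$, and let $(X^{2\ell},Y^{2\ell})$ be independent of $(U,\mathcal A)$. There is a random map $\Pi:\{0,1\}^{2\ell}\to\{0,1\}^m$, whose distribution depends only on $\ell$ and $m$, with the following properties.

1) $\E_\Pi\,\Delta\big(U\oplus\Pi(X^{2\ell})\big)\le1+2m\Pr(\mathcal A^c)+me^{-4\Lambda}$.

2) Fix any realization of $\Pi$, and let $F=\Pi(X^{2\ell})\oplus\Pi(Y^{2\ell})$. Then $\Pr(F_j=1)\le c\eps$ and $H(F_j|S^{2\ell})\le c\eps$ for all $j$, where $c$ depends only on $\alpha_0$.
\end{Lemma}
\begin{IEEEproof}
See Appendix \ref{app:pad}.
\end{IEEEproof}

\section{The Interference Channel Example}\label{sec:ic}

We now turn to the network of \cite[Section V]{SP}. Let $Z$ be a memoryless source independent of $(X,Y)$, and let $q\ge2$. Encoder 1 observes $X^n$ and sends $X_1^n=f(X^n)$. Receiver 1 sees this word through the binary symmetric channel and must recover $X^n$. Encoder 2 observes $(Y^n,Z^n)$. At each time it sends a $q$-ary symbol $X_{21}$ and a bit $X_{22}$. Receiver 2 must recover $Z^n$ from
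\[
Y_2=\begin{cases}X_{21},&X_{22}=X_1,\\ \text{erasure},&X_{22}\ne X_1.\end{cases}
\]
The encoders are deterministic. The sources are \emph{transmissible} if both block error probabilities can be made to vanish.

In \cite{SP} the source $Z$ is $q$-ary. We first allow any finite alphabet. Let $R^*(P)$ be the supremum of $H(Z)$ over transmissible sources. Let $R^*(P,E)$ be the supremum when receiver 1 must also have exponent $E$. If $\eps=0$, encoder 2 knows $X_1^n$ and can use the erasure as an additional symbol. Hence $R^*(P)=R^*(P,E)=\ln(q+1)$ at $\eps=0$, for $0<E<E_G$. Put
\[
D_q=\frac{q-1}{q+1}\ln q.
\]

\begin{Theorem}\label{th:ic}
Fix $q\ge2$.

1) Fix $\alpha$ and $0<E<E_G$. For every $0<\eps<1$,
\[
R^*(P,E)\le\ln\big(q^{1-J(E)}+q^{J(E)}\big)<\ln(q+1),
\]
and $R^*(P,E)\to\ln\big(q^{1-J(E)}+q^{J(E)}\big)$ as $\eps\downarrow0$.

2) Fix $\alpha_0>0$. Uniformly over all $P$ with $\alpha\ge\alpha_0$ and $h(\alpha)<C$,
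\[
R^*(P)=\ln(q+1)-\Big(\max\Big\{1,\frac{D_q}B\Big\}+o(1)\Big)\,\eps\ln\frac1\eps .
\]
\end{Theorem}

The proof uses an outer bound and an inner bound. For $0\le v\le1$, let
\[
\Phi(v)=\ln\Big(q^{\frac{1+\sqrt v}2}+q^{\frac{1-\sqrt v}2}\Big).
\]
With $a=\frac12\ln q$, we have $\Phi'(v)=a\tanh(a\sqrt v)/(2\sqrt v)$. So $\Phi$ is increasing and concave, with $\Phi(1)=\ln(q+1)$ and $\Phi'(1)=D_q/4$.

\begin{Lemma}\label{lem:outer}
If both error probabilities vanish, then
\[
nH(Z)\le n\min\big\{\Phi(1-\V(f)),\ \ln(q+1)-H(X|Y)\big\}+o(n).
\]
\end{Lemma}
\begin{IEEEproof}
By Fano's inequality, $nH(Z)\le\sum_jH(Y_{2,j}|X^n,Y^n)+o(n)$. Given $Y^n=y^n$, the inputs of encoder 2 are independent of $X^n$. Let $\mu=\Pr(X_{22,j}=1|y^n)$ and $\theta=\E[\tilde f_j|y^n]$. Then
\[
H(Y_{2,j}|X^n,y^n)\le h(\mu)+\Big((1-\mu)\frac{1+\theta}2+\mu\frac{1-\theta}2\Big)\ln q\le\Phi(\theta^2),
\]
where the last step maximizes over $\mu$. Concavity of $\Phi$ gives the first bound.

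Given the inputs of encoder 2, the word $Y_2^n$ determines $X_1^n$. Also $H(X^n|X_1^n)=o(n)$. Hence $H(Y_2^n|Y^n,Z^n)=H(X_1^n|Y^n)\ge nH(X|Y)-o(n)$. The second bound follows from $nH(Z)\le I(Z^n;Y_2^n|Y^n)+o(n)$.
\end{IEEEproof}

\begin{Lemma}\label{lem:inner}
Take a reliable sequence of BBCs, and guesses with mismatch words $\Gamma$. Let $M$ be an independent word of i.i.d.\ Bernoulli$(\mu)$ bits, where $0<\mu\le\frac12$. Suppose that w.h.p.\ $|\Gamma|\le\eta n$ and $\Gamma$ lies in a list of at most $e^{\kappa n}$ words determined by $\Gamma\oplus M$. Then the sources are transmissible, with these BBCs at encoder 1, whenever
\[
H(Z)<h(\mu)+\big(1-\mu-(1-2\mu)\eta\big)\ln q-\kappa .
\]
\end{Lemma}
\begin{IEEEproof}
Encoder 2 sends $X_{22}^n=g(Y^n)\oplus M$. This creates a channel from $(X_{21}^n,M)$ to $Y_2^n$ with erasure pattern $\Gamma\oplus M$, where $\Gamma$ is independent of $Z^n$. Take $X_{21}^n$ uniform and independent of $M$. By Bayes' rule, the information density of this channel is
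\[
-\ln P_M(M)+\big(n-|\Gamma\oplus M|\big)\ln q+\ln P_{\Gamma|\Gamma\oplus M}(\Gamma\,|\,\Gamma\oplus M).
\]
The probability that $\Gamma$ is in the list while the last term is below $-\kappa n-\sqrt n$ is at most $e^{-\sqrt n}$. So w.h.p.\ the density is at least $n$ times the stated rate, less $o(n)$. By Feinstein's lemma \cite{VH}, every smaller rate is achievable with vanishing maximal error probability. We use such a code to send a compressed version of $Z^n$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{th:ic}]
In part 1, Lemma \ref{lem:outer} and Theorem \ref{th:exp} give $R^*(P,E)\le\Phi(1-2E/B)$, which is the stated bound. In part 2, concavity gives $\Phi(1-\V)\le\ln(q+1)-D_q\V/4$. By Theorem \ref{th:van},
\begin{equation}\label{eq:up}
R^*(P)\le\ln(q+1)-(1-o(1))\frac{D_q}B\,\eps L,
\end{equation}
where the $o(1)$ term does not depend on $q$. Moreover, $H(X|Y)\ge\eps\ln\big(\min_y\Pr(Y=y)/\eps\big)=(1-o(1))\eps L$. The second bound of Lemma \ref{lem:outer} thus gives the other term of the maximum. Achievability is derived from Lemma \ref{lem:inner} in Appendix \ref{app:ic}.
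\end{IEEEproof}

\begin{Corollary}\label{cor}
Let $Z$ be $q$-ary, as in \cite{SP}.

1) There is $\eps_0=\eps_0(q,\delta)>0$ with the following property. For every $P$ with $\eps<\eps_0$ and every distribution of $Z$, the sources are transmissible if $H(X)<C$, and are not transmissible if $H(X)>C$.

2) Fix $\alpha$ with $h(\alpha)<C$, and fix $\tau>0$. Let $Z$ be uniform and $\eps=\tau B/(q\ln^2q)$. For all large $q$, the sources are transmissible if $\tau<1$, and are not transmissible if $\tau>1$.
\end{Corollary}
\begin{IEEEproof}
1) The converse is the point-to-point one. Choose $\alpha_0>0$ with $(1-2h(\alpha_0)/C)\ln(q+1)>\ln q$. If $\alpha<\alpha_0$, encoder 1 uses a fraction $2h(\alpha_0)/C$ of the time and sends zeros afterwards. During the remaining time, the second link is a noiseless $(q+1)$-ary channel, which suffices. If $\alpha\ge\alpha_0$, the rate achieved in Theorem \ref{th:ic} exceeds $\ln q$ for small $\eps$, uniformly in $P$.

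2) The loss is bounded from below in \eqref{eq:up} and from above in \eqref{eq:low}, uniformly in $q$. As $q\to\infty$, both bounds are asymptotic to $\tau/q$. The available margin is $\ln(q+1)-\ln q\sim1/q$.
\end{IEEEproof}

So the continuity established in \cite[Proposition 3]{SP} improves to equality: for small $\eps$, the region is the same rectangle as for $\eps=0$. On the other hand, for each $E>0$ the bound in part 1 of Theorem \ref{th:ic} is below $\ln q$ when $q$ is large. The failure proved for single-letter schemes in \cite[Proposition 4]{SP} is then shared by all codes with exponent $E$.

\section{Conclusion}\label{sec:con}

For nearly identical binary sources and the binary symmetric channel, we found how well a reliable codeword can be guessed. Operating near capacity does not force a discontinuity, whereas a positive error exponent does. Both effects are measured by the Bhattacharyya distance. We have not determined $\eta^*(P)$ or $R^*(P)$ at a fixed $\eps$. We also do not know whether $J(E)$ remains the smallest jump for achievable exponents above $E_G$.

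\appendices

\section{Proof of Theorem \ref{th:exp}, Part 2}\label{app:exp}

A sparse linear map separates distant source words, and a low-weight mask separates nearby ones. The guess ignores the mask.

Fix $\eta\in(J(E),\frac12)$. Choose a small $\gamma>0$, then $t\in(0,\frac12)$, and then $K$, so that
\[
\eta+2\gamma<\tfrac12,\qquad 3h(t)<2\gamma^2,\qquad B\big(2\eta(1-\eta)-\gamma\big)-h(t)>E,\qquad E_G-e^{-2Kt}>E.
\]
None of these choices depends on $\eps$. Call two distinct source words \emph{near} if their distance is at most $tn$, and \emph{far} otherwise.

\textbf{Codebook generation:} Greedily choose a coloring $\phi$ of $\{0,1\}^n$, with at most $e^{nh(t)}$ colors, in which near words get different colors. For each color $i$, draw a mask $\sigma_i$ of $n$ i.i.d.\ Bernoulli$(\eta)$ bits. Draw a $K$-sparse random $n\times n$ matrix $G$ and a uniform word $v$. All draws are independent. Put
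\[
f(x)=Gx\oplus\sigma_{\phi(x)}\oplus v,\qquad g(y)=Gy\oplus v.
\]
The decoder uses the maximum a posteriori rule.

\textbf{Near errors:} Let $i\ne i'$ and $|a|\le tn$. Given $G$, the entries of $Ga\oplus\sigma_i\oplus\sigma_{i'}$ are independent, and each is one with probability at least $2\eta(1-\eta)$. Apply Hoeffding's inequality and a union bound over at most $e^{3nh(t)}$ triples $(a,i,i')$. It follows that w.h.p.\ the codewords of every near pair are at distance at least $n(2\eta(1-\eta)-\gamma)$. In that case, the Bhattacharyya bound shows that a near word beats or ties the true word with probability at most
\[
\sum_{x,x'\text{ near}}\sqrt{P(x)P(x')}\;e^{-nB(2\eta(1-\eta)-\gamma)}\le e^{nh(t)-nB(2\eta(1-\eta)-\gamma)}\le e^{-nE}.
\]

\textbf{Far errors:} Condition on the masks. For each $x$, the word $f(x)$ is uniform and independent of $G$. Let $s\in[0,1]$ and $r=1/(1+s)$. Given the source word $x$, the codeword $f(x)=z$ and the channel output $b$, the probability that a far word beats or ties $x$ is at most
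\[
\Big(\sum_{x'\text{ far}}\E\Big[\Big(\frac{P(x')W(b|f(x'))}{P(x)W(b|z)}\Big)^r\,\Big|\,f(x)=z\Big]\Big)^s.
\]
By \eqref{eq:sparse}, the conditional distribution of $f(x')$ is at most $\exp(ne^{-2Kt})$ times the uniform one. Averaging over $x,z,b$ bounds the far error probability by
\[
\exp(ne^{-2Kt})\Big(\sum_xP(x)^r\Big)^{1+s}\sum_b\Big(\sum_z2^{-n}W(b|z)^r\Big)^{1+s}.
\]
For the best $s$, this equals $\exp(-n(E_G-e^{-2Kt}))\le e^{-nE}$.

\textbf{Mismatch:} W.h.p.\ all masks have weight at most $(\eta+\gamma)n$, the matrix $G$ has at most $2Kn$ ones, and no column has more than $\sqrt n$ ones. By Markov's inequality, for large $n$ some realization has all these properties and $P_e\le3e^{-nE}$. For this realization,
\begin{equation}\label{eq:gam}
\Gamma=GS^n\oplus\sigma_{\phi(X^n)},\qquad \E|\Gamma|\le(\eta+\gamma+2K\eps)n.
\end{equation}
Let $\eps\to0$, then $\gamma\to0$, and then $\eta\downarrow J(E)$. \hfill$\blacksquare$

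\section{Proof of Theorem \ref{th:van}, Part 1}\label{app:conv}

Changing one source bit may move the codeword very far even when $\V(f)$ is small. We therefore smooth $f$ first, and apply Lemma \ref{lem:two} to the smoothed code.

Fix $\gamma\in(0,\frac12)$. Constants may depend on $\gamma,\delta,\alpha_0$. Write $\V=\V(f)$. We may assume $\V\le4\eps L/B$. Put $u=-\ln\rho^2$. Since $\alpha(1-\alpha)(1-\rho^2)=\E\operatorname{Var}(X|Y)=\eps+O(\eps^2)$, we have
\[
\alpha(1-\alpha)u=(1+o(1))\eps,\qquad \V=\sum_\ell\mathbf P_\ell(1-e^{-u\ell}).
\]

\textbf{Step 1: Smoothing.} Let $p_j(x)$ be the mean of $\tilde f_j$ when each coordinate of $x$ is independently kept with probability $e^{-t}$, and is otherwise redrawn from Bernoulli$(\alpha)$. This multiplies $\hat f_j(A)$ by $e^{-t|A|}$. Hence
\[
a(t):=\frac1n\sum_j\E(\tilde f_j-p_j)^2=\sum_\ell\mathbf P_\ell(1-e^{-t\ell})^2.
\]
We have $\int_u^\infty(1-e^{-t\ell})^2t^{-2}dt\le\min\{2\ell,1/u\}\le4(1-e^{-u\ell})/u$. Therefore $\int_u^{Lu}a(t)t^{-2}dt\le4\V/u$, and we can fix $t\in[u,Lu]$ with
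\begin{equation}\label{eq:scale}
\frac{a(t)}t\le\frac{4\V}{u\ln L}=O\Big(\frac L{\ln L}\Big).
\end{equation}
In particular $a(t)=O(\eps L^2)$.

Let $\partial_ip(x)$ be the value of $p$ with $x_i$ set to one, minus its value with $x_i$ set to zero. Since $\ell e^{-2t\ell}\le\ell e^{-u\ell}\le(1-e^{-u\ell})/u$,
\begin{equation}\label{eq:mean}
\frac1n\sum_{i,j}\E(\partial_ip_j)^2=\frac{\sum_\ell\mathbf P_\ell\,\ell e^{-2t\ell}}{\alpha(1-\alpha)}\le(1+o(1))\frac\V\eps.
\end{equation}

We also need a pointwise bound. Given $x$, the redrawn word has independent coordinates with means $\beta_i=e^{-t}x_i+(1-e^{-t})\alpha$. Under this distribution, the coefficient of $\tilde f_j$ on the $i$th standardized coordinate is $\sqrt{\beta_i(1-\beta_i)}\,e^t\,\partial_ip_j(x)$. By concavity, $\beta_i(1-\beta_i)\ge(1-e^{-t})\alpha(1-\alpha)$. Bessel's inequality gives
\begin{equation}\label{eq:point}
\sum_i(\partial_ip_j(x))^2\le\frac1{(1-e^{-t})\alpha(1-\alpha)}=O(1/t)\qquad\text{for all }x,j.
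\end{equation}

\textbf{Step 2: An auxiliary output.} Write the true channel output as $U\in\{\pm1\}^n$. Given $X^n$, its coordinates are independent with means $(1-2\delta)\tilde f_j$. Let $\psi(p)$ be $p/(1-\gamma)$ clipped to $[-1,1]$. Let $\bar U\in\{\pm1\}^n$ have conditionally independent coordinates with means $(1-2\delta)\psi(p_j)$.

Couple the two outputs so that $U_j=\bar U_j$ whenever $\psi(p_j)=\tilde f_j$, that is, whenever $|\tilde f_j-p_j|\le\gamma$. They then differ on an expected fraction at most $a(t)/\gamma^2$ of the coordinates. By Fano's inequality,
\begin{equation}\label{eq:small}
H(X^n|\bar U)\le H(X^n|U)+H(U|\bar U)\le o(n)+nh\big(a(t)/\gamma^2\big)\le o(n)+n\,O(\eps L^3).
\end{equation}

\textbf{Step 3: Testing one source bit.} Fix $i$ and all source bits other than the $i$th. Two source words remain. Call $j$ \emph{soft} if $|p_j|<1-\gamma$ at one or both of them. Let $w$ be the number of non-soft $j$ for which $p_j$ changes sign, and let $b=\sum_{j\text{ soft}}(\partial_ip_j)^2$.

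Compare the two distributions of $\bar U$. On the $w$ coordinates just counted, they are the channel outputs of complementary words. On the other non-soft coordinates they coincide. On the soft coordinates their relative entropy is at most $cb$ for a constant $c$, because all probabilities lie in $[\delta,1-\delta]$ and $\psi$ is $2$-Lipschitz.

Two distributions with relative entropy $D$ have overlap at least $e^{-D}/2$ \cite[Lemma 2.6]{Tsy}. The overlap of product distributions is at least the product of the overlaps. By Lemma \ref{lem:two}, our two distributions therefore have overlap at least $\frac{\sqrt\delta}2e^{-Bw-cb}/(w+1)$.

The conditional entropy of a bit is at least its Bayes error, which here is at least $\alpha$ times the overlap. Let $\bar w$ and $\bar b$ be the averages of $w$ and $b$ over a uniform $i$ and the other source bits. The chain rule and Jensen's inequality give
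\begin{equation}\label{eq:large}
\frac1nH(X^n|\bar U)\ge\frac1n\sum_iH\big(X_i\,\big|\,(X_{i'})_{i'\ne i},\bar U\big)\ge\frac{\alpha\sqrt\delta}2\cdot\frac{e^{-B\bar w-c\bar b}}{\bar w+1}.
\end{equation}

\textbf{Step 4: Comparison.} Every $j$ counted by $w$ has $|\partial_ip_j|\ge2(1-\gamma)$. By \eqref{eq:mean},
\[
\bar w\le\frac{(1+o(1))\V}{4(1-\gamma)^2\eps}=O(L).
\]
Each of the two source words has conditional probability at least $\alpha$. By \eqref{eq:point}, Markov's inequality and \eqref{eq:scale},
\[
\bar b\le\frac1{\alpha n}\sum_j\E\Big[\sum_i(\partial_ip_j)^2\,;\,|p_j|<1-\gamma\Big]=O\Big(\frac{a(t)}t\Big)=O\Big(\frac L{\ln L}\Big).
\]
For large $n$, \eqref{eq:small} and \eqref{eq:large} now force $B\bar w\ge(1-o(1))L$. Hence $\V\ge(4-o(1))(1-\gamma)^2\eps L/B$. Since $\gamma$ was arbitrary, the claim follows. \hfill$\blacksquare$

\section{Proof of Lemma \ref{lem:pad}}\label{app:pad}

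Divide the $2\ell$ input bits into $\ell$ pairs. Following von Neumann \cite{vN}, call a pair \emph{valid} if its two bits differ. For each $j\in[m]$, draw two independent uniform orderings of the pairs. Each ordering selects the first bit of its first valid pair, or zero if there is no valid pair. Let $\Pi_j$ be the sum modulo two of the two selected bits.

\textbf{Part 1:} The deficiency is convex in the distribution and is at most $m$. We may assume $\Pr(\mathcal A)\ge\frac12$, since otherwise the bound is trivial. The number $r$ of valid pairs is binomial with mean at least $32\Lambda$, so $\Pr(r<16\Lambda)\le e^{-4\Lambda}$. It therefore suffices to bound the expected deficiency by one, conditionally on $\mathcal A$ and on a set of $r\ge16\Lambda$ valid pairs.

Under this conditioning, the density $p$ of $U$ with respect to the uniform distribution satisfies $\|p\|_\infty\le2e^\Lambda\le e^{2\Lambda}$. The first bits $\xi_1,\dots,\xi_r$ of the valid pairs are independent and fair. The orderings select independent uniform indices in $[r]$.

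Let $\hat p(A)$ be the Fourier coefficients of $p$ on the uniform cube. Let $p_\Pi$ be the density of $U\oplus\Pi(X^{2\ell})$. For fixed orderings, $\E_\xi(-1)^{\sum_{j\in A}\Pi_j}$ is zero or one, so it equals its own square. For fixed $\xi$, the average of $(-1)^{\sum_{j\in A}\Pi_j}$ over the orderings is $R^{2|A|}$, where $R=\frac1r\sum_i(-1)^{\xi_i}$. Consequently
\[
\E_\Pi\|p_\Pi\|_2^2=\E_R\sum_A\hat p(A)^2R^{2|A|}
\overset{(a)}\le\E_R\|p\|_{1+R^2}^2
\overset{(b)}\le\E_R\,e^{4\Lambda R^2}\le\E_R\,e^{rR^2/4}
\overset{(c)}\le\sqrt2 .
\]
Here (a) is Bonami's hypercontractive inequality \cite[Chapter 9]{OD}. Step (b) uses $\E p^{1+R^2}\le\|p\|_\infty^{R^2}$. For (c), write $e^{rR^2/4}=\E e^{\zeta R\sqrt{r/2}}$ with $\zeta$ standard normal. Averaging over $\xi$ first gives at most $\E e^{\zeta^2/4}=\sqrt2$. The deficiency is at most $\ln\|p_\Pi\|_2^2$, so its mean is less than one.

\textbf{Part 2:} Fix one ordering. Let $T$ be the position of the first pair on which the two sources differ. This is a function of $S^{2\ell}$, and $\Pr(T=i)\le2\eps$ for each finite $i$. The bits selected from the two sources can differ only if $T$ is finite and no earlier pair is valid.

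We have $\Pr(X=1|S=0)\in[\alpha_0/2,2/3]$. Given $S^{2\ell}$, the earlier pairs are therefore independently valid with probability at least $\alpha_0/3$. So the selected bits differ with conditional probability at most $(1-\alpha_0/3)^{T-1}$. Summing over $T$ bounds the probability of a difference by $O(\eps)$. Since $h(x)\le2\sqrt x$, the conditional entropy of the difference is at most $\sum_{i\ge1}4\eps(1-\alpha_0/3)^{(i-1)/2}=O(\eps)$. Finally, $F_j$ is the sum of two such differences. \hfill$\blacksquare$

\section{The Code for Theorem \ref{th:van}, Part 2}\label{app:code}

The base code has two tiers. The first carries most of the information and has bounded average degree. In the second, each source bit enters about $L/B$ parities. A pad then removes the deficiency of the base code, and a clean-up message corrects the remaining errors.

\textbf{Parameters:} Fix $\gamma>0$. Put $H=h(\alpha)$, $B'=B/(1+\gamma/2)$ and $\nu=h(\alpha_0)/C$, so that $\nu\le H/C<1$. Choose $t_1,\beta,s,t_0\in(0,\frac14)$ and then $K$, in this order, so that
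\begin{gather*}
h(t_1)\le\nu(1-e^{-B})/32,\qquad 3\beta B\le t_1,\qquad e^{-B}+se^B\le e^{-B'},\\
t_0<\min\{t_1,\beta\},\qquad h(t_0)\le\min\{\beta h(\alpha_0),\,B's\beta\nu/4\},\qquad
\lambda:=2e^{-2Kt_0}\le\alpha_0t_0/66.
\end{gather*}
These numbers, and all constants below, depend only on $\gamma,\delta,\alpha_0$. In particular they do not depend on $C-H$. Let $d$ be the least even integer with $d\ge(1+\gamma)L/B$, and let $\vartheta=\eps/L^2$. We take $\eps$ small enough that
\[
\eps\le\min\{\alpha_0,\beta C\}/2,\qquad B'd\ge1+\ln(2e/\vartheta),\qquad 2h(\vartheta/2)\le\eps/2.
\]

\textbf{The base code:} Let $k$ be large. The input $x=(x',x'')$ has length $k_1$. The part $x'$ has length $k$. The part $x''$ is the input of a pad $\Pi$ with $\Lambda=\lambda k$, so its length is at most $66\lambda k/\alpha_0\le t_0k$. The codeword is
\[
\big(G_1x'\oplus\Pi(x''),\ G_2x\big).
\]
The two tiers have lengths $m_1$ and $m_2$, where
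\[
m_1=\lfloor(1-\beta)kH/C\rfloor,\qquad m:=m_1+m_2=\lceil(k_1H+\eps k)/C\rceil.
\]
For large $k$ we have $\nu k/2\le m_1\le k$ and $\beta\nu k\le m_2\le3\beta k\le k$. The matrix $G_1$ is $K$-sparse random. Each column of $G_2$ is the sum of $d$ unit vectors, drawn independently and uniformly. The objects $G_1,G_2,\Pi$ are independent. In Steps 1 and 2, probabilities include their randomness. A source word or noise word is \emph{typical} if its weight is within $k^{2/3}$ of its mean.

\textbf{Step 1: The first tier has deficiency $o(k)$.} Let $N$ be the channel noise on the first tier, and let $U=G_1X'\oplus N$. Let $\mathcal N(v)$ be the number of typical $x'$ for which $v\oplus G_1x'$ is typical noise. Count separately the words within distance $t_0k$ of $X'$, and apply \eqref{eq:sparse} to the others. Since $kh(t_0)\le kH-m_1C$,
\[
\E\,\mathcal N(U)\le e^{kh(t_0)}+e^{kH-m_1C+\lambda k/2+o(k)}\le e^{kH-m_1C+\lambda k/2+o(k)}.
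\]
Let $\mathcal A$ be the event that $X'$ and $N$ are typical and $\mathcal N(U)\le e^{kH-m_1C+3\lambda k/4}$. It holds w.h.p. Each typical pair of a source word and a noise word has probability $e^{-kH-m_1h(\delta)+o(k)}$. Hence $\Pr(U=v,\mathcal A\,|\,G_1)\le2^{-m_1}e^{\lambda k}$ for large $k$. By Lemma \ref{lem:pad}, applied for each $G_1$, the output of the first tier has expected deficiency $o(k)$.

Call a typical word $x$ of length $k_1$ a \emph{candidate} for a tier if its codeword differs from the received word by typical noise on that tier. Let $\iota$ be the logarithm of $2^{m_1}$ times the probability, given the code, of the received first tier. The mean of $\iota$ is $o(k)$, and the mean of its negative part is at most one. So $\iota\le o(k)$ w.h.p. Each candidate contributes at least $e^{-k_1H-m_1h(\delta)-o(k)}$ to the probability of the received first tier. Therefore, w.h.p.,
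\begin{equation}\label{eq:list}
\text{the first tier has at most }e^{k_1H-m_1C+o(k)}\text{ candidates.}
\end{equation}

\textbf{Step 2: The base code determines almost all source bits.} The true word is w.h.p.\ a candidate for both tiers. We show that w.h.p.\ no word at distance more than $\vartheta k$ from it is a candidate for both.

Any two typical noise words on a tier have probabilities within a factor $e^{o(k)}$. For the noise $N$ on either tier and any word $v$, it follows that
\begin{equation}\label{eq:bh}
\Pr(N\text{ and }N\oplus v\text{ are typical})\le e^{o(k)}\sum_z\sqrt{P_N(z)P_N(z\oplus v)}=e^{-B|v|+o(k)}.
\end{equation}
Let $a=(a',a'')$ be the difference between a competing word and the true word. Then $G_2a$ is distributed as the position $\Omega_l$ of a simple random walk on $\{0,1\}^{m_2}$, started at zero, after $l=|a|d$ steps. There are three cases.

\emph{Case 1: $|a|>\vartheta k$ and $|a'|\le t_0k$.} During the first $sm_2$ steps, the weight of the walk decreases with probability at most $s$ at each step. Hence $\E e^{-B|\Omega_l|}\le(e^{-B}+se^B)^l\le e^{-B'l}$ for $l\le sm_2$. Moreover,
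\[
\E e^{-B|\Omega_l|}=\sum_{A\subseteq[m_2]}c_A\,(1-2|A|/m_2)^l,
\]
where $c_A\ge0$ are the Fourier coefficients of $v\mapsto e^{-B|v|}$. This expression is non-increasing along even $l$. Therefore
\[
\E e^{-B|G_2a|}\le e^{-B'd|a|}+e^{-B'(sm_2-2)}.
\]
There are at most $(2e/\vartheta)^w$ differences of a given weight $w>\vartheta k$. So the first terms add up to at most $2ke^{-\vartheta k}$. All differences in this case have weight at most $2t_0k$ and length at most $2k$, so there are at most $e^{2kh(t_0)}\le e^{B'sm_2/2}$ of them. The second terms therefore also have an exponentially small sum. By \eqref{eq:bh}, w.h.p.\ none of these words is a candidate for the second tier.

\emph{Case 2: $t_0k<|a'|\le t_1k$.} On the first tier, the codewords differ by $G_1a'\oplus v$, where $v$ is a difference of two pad values and is independent of $G_1$. Given $v$, the entries of this difference are independent, and each is one with probability at least $\frac14$. Hence
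\[
\E e^{-B|G_1a'\oplus v|}\le e^{-m_1(1-e^{-B})/4}\le e^{-4kh(t_1)}.
\]
There are at most $e^{kh(t_1)}2^{t_0k}\le e^{2kh(t_1)}$ such differences $a$. By \eqref{eq:bh}, w.h.p.\ none of these words is a candidate for the first tier.

\emph{Case 3: $|a'|>t_1k$.} Now $2l/m_2\ge2t_1d/(3\beta)\ge2Bd\ge2L$. By Fourier inversion, for every $v$,
\[
\Pr(G_2a=v)\le2^{-m_2}\sum_A\big|1-2|A|/m_2\big|^l\le2^{1-m_2}\big(1+e^{-2l/m_2}\big)^{m_2}\le2^{1-m_2}e^{\eps^2k}.
\]
The matrix $G_2$ is independent of the source, the noise and the first tier. Given these, each such word is a candidate for the second tier with probability at most $e^{-m_2C+\eps^2k+o(k)}$. By \eqref{eq:list} and $mC\ge k_1H+\eps k$, the union bound over the first-tier candidates is $e^{-(\eps-\eps^2)k+o(k)}$, which tends to zero.

\textbf{Step 3: Fixing the base code.} Let $r_j$ be the number of draws in $G_2$ which land on row $j$. Then $\E\sum_jr_j^2\le k_1d+(k_1d)^2/m_2=O(kd^2)$. Call a column \emph{simple} if its $d$ draws are distinct. A column fails to be simple with probability at most $d^2/m_2$. By Step 2 and Markov's inequality, for all large $k$ there is a realization with the following properties.
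\begin{itemize}
\item Choosing any candidate for both tiers recovers the source word within distance $\vartheta k$, with probability tending to one.
\item The matrix $G_1$ has at most $2Kk$ ones.
\item At most $\eps k$ columns of $G_2$ are not simple, and $\sum_jr_j^2=O(kd^2)$.
\end{itemize}
The conditional entropy of the input given the output is then at most $2kh(\vartheta/2)+o(k)\le\eps k/2+o(k)$. By \eqref{eq:def}, the output has deficiency at most $2\eps k$ for large $k$. Fix such a $k$ and such a code.

\textbf{Step 4: Removing the deficiency.} Place $b$ copies of the base code side by side, on disjoint inputs. By the law of large numbers, their joint output satisfies the hypothesis of Lemma \ref{lem:pad} with $\Lambda=3\eps kb$, and $\Pr(\mathcal A)\to1$ as $b\to\infty$. Add to all $bm$ code bits an \emph{outer pad}, computed from $O(\eps kb)$ further source bits. Call the result the \emph{inner code}. It has $k_*=bk_1+O(\eps kb)$ inputs and $m_*=bm$ outputs.

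By Lemma \ref{lem:pad}, we can fix $b$ and the outer pad so that the deficiency $\Delta_*$ of the inner code satisfies $\Delta_*/k_*\le\min\{\eps,(C-H)/2\}$. Let $Q_*$ be the conditional entropy of its input given its output. By \eqref{eq:def} and $mC\ge k_1H$,
\[
Q_*=k_*H-m_*C+\Delta_*=O(\eps k_*),\qquad
\frac{m_*+Q_*/C}{k_*}=\frac{H+\Delta_*/k_*}C<1.
\]

\textbf{Step 5: Clean-up.} Apply the inner code to consecutive blocks of $X^n$. Its outputs are memoryless side information about these blocks. By the Slepian--Wolf theorem \cite{SW}, a bin index of any rate above $Q_*/k_*$ suffices to recover them. Send this index, together with the fewer than $k_*$ leftover source bits, by a channel code of small maximal error probability. This takes $n(Q_*/(k_*C)+\zeta)$ \emph{clean-up positions}, for any $\zeta>0$. Choose $\zeta\le\eps$ so small that the total length is below $n$, and send zeros in the unused positions. The resulting sequence of BBCs is reliable.

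The guess applies the inner code to the blocks of $Y^n$, and is zero elsewhere. The second tiers contribute at most $d\eps$ to the mismatch. The matrices $G_1$ contribute at most $2K\eps$. The pads contribute $O(\eps)$ by Lemma \ref{lem:pad}, and so do the clean-up positions. Thus
\[
\eta^*(P)\le d\eps+O(\eps)=(1+\gamma+o(1))\,\eps L/B.
\]
Since $\gamma$ was arbitrary, the upper bound follows. \hfill$\blacksquare$

\section{Achievability in Theorem \ref{th:ic}}\label{app:ic}

\textbf{Part 1:} Use the code of Appendix \ref{app:exp}, with $\eps<\min\{\frac14,\gamma/(2K)\}$. The weight of $GS^n$ is at most the sum of the weights of the columns selected by $S^n$. This sum has mean at most $2K\eps n$ and variance at most $2Kn^{3/2}$. By \eqref{eq:gam}, w.h.p.\ $|\Gamma|\le\eta'n$, where $\eta'=\eta+2\gamma<\frac12$. Also, w.h.p.\ $\Gamma$ lies in the fixed list of words $Ga\oplus\sigma_i$ with $|a|\le2\eps n$. This list has at most $e^{n(h(2\eps)+h(t))}$ elements.

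Apply Lemma \ref{lem:inner} with $\mu=q^{\eta'}/(q^{1-\eta'}+q^{\eta'})$. It gives
\[
R^*(P,E)\ge\ln\big(q^{1-\eta'}+q^{\eta'}\big)-h(2\eps)-h(t).
\]
Let $\eps\to0$, then $\gamma\to0$, which forces $t\to0$, and then $\eta\downarrow J(E)$.

\textbf{Part 2:} Use the code of Appendix \ref{app:code}, and take $\mu=1/(q+1)$. The rate in Lemma \ref{lem:inner} becomes $\ln(q+1)-D_q\eta-\kappa$. The inner blocks are i.i.d., so we may take $\eta=d\eps+O(\eps)$.

Let $\Gamma_*,M_*,S_*$ denote the words $\Gamma,M,S^n$ restricted to one inner block. As the list, take the conditionally typical sequences on the inner blocks, combined with all patterns on the clean-up positions. Given $S_*$, the word $\Gamma_*$ is determined by the pad differences. So $H(\Gamma_*|S_*)=O(\eps k_*)$ by Lemma \ref{lem:pad}. We may therefore take
\begin{equation}\label{eq:kappa}
\kappa=\frac{H(\Gamma_*|\Gamma_*\oplus M_*)}{k_*}+O(\eps)\le\frac{H(S_*|\Gamma_*\oplus M_*)}{k_*}+O(\eps).
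\end{equation}
In particular $\kappa\le h(\eps)+O(\eps)$. Since $\gamma$ is arbitrary, this already achieves every rate below
\begin{equation}\label{eq:low}
\ln(q+1)-(1+o(1))\Big(1+\frac{D_q}B\Big)\eps L,
\end{equation}
with an $o(1)$ term which does not depend on $q$.

For fixed $q$ we do better, because the erasures help receiver 2 to locate the source differences. Consider one copy of the base code and an input $i$ whose column in $G_2$ is simple. Let $\mathcal R_i$ be the $d$ rows of this column. Call $i$ \emph{disturbed} if some other input $i'$ with a draw in $\mathcal R_i$ has $S_{i'}=1$, or if the difference of the outer pad is nonzero somewhere on $\mathcal R_i$. Inputs with non-simple columns always count as disturbed.

This event is independent of $(S_i,M_*)$. For a simple column, its probability is at most $\eps\sum_{j\in\mathcal R_i}r_j+O(d\eps)$. By Step 3 of Appendix \ref{app:code}, a uniformly chosen input $I$ is disturbed with probability $O(d^2\eps)=\eps^{1-o(1)}$.

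If $i$ is not disturbed, the erasure pattern on $\mathcal R_i$ is $(S_i\oplus M_j)_{j\in\mathcal R_i}$. Set $T_i=1$ if the column is simple and at least $(1-\mu)d-d^{2/3}$ of these positions are erased. Otherwise set $T_i=0$. The relative entropy of Bernoulli$(1-\mu)$ with respect to Bernoulli$(\mu)$ is $D_q$. Put $\omega=\min\{1,D_q/B\}$. The Chebyshev and Chernoff bounds give
\[
\Pr(S_I=1,T_I=0)=o(1)\,\eps,\qquad
\Pr(T_I=1)\le\eps+\eps^{1-o(1)}+e^{-d(D_q-o(1))}\le\eps^{\omega-o(1)}.
\]
For $0<x\le y$ we have $y\,h(x/y)\le x\ln(ey/x)$, and the right side increases in both $x$ and $y$. Applying this to the events $T_I=1$ and $T_I=0$ gives
\[
H(S_I|T_I)\le\eps\ln\frac{e\,\eps^{\omega-o(1)}}\eps+o(1)\,\eps L=(1-\omega+o(1))\,\eps L.
\]
Each $T_i$ is a function of $\Gamma_*\oplus M_*$, and the outer pad has only $O(\eps k_*)$ inputs. Hence $H(S_*|\Gamma_*\oplus M_*)\le bk_1H(S_I|T_I)+O(\eps k_*)$. By \eqref{eq:kappa},
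\[
D_q\eta+\kappa\le\Big((1+\gamma)\frac{D_q}B+1-\omega+o(1)\Big)\eps L.
\]
Finally, $\gamma$ is arbitrary and $D_q/B+1-\omega=\max\{1,D_q/B\}$. \hfill$\blacksquare$

\end{document}
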